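# Moments and Entropies of Every Order from One Sketch: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Zhang estimate the entropy of a signed data stream from stable random projections of two nearby orders that share their random numbers. Both orders must be fixed before the stream arrives. We determine how far sharing between orders can go. Suppose one sketch of a vector in $\mathbb R^D$ must estimate the frequency moment of any one order $\alpha\in[a,b]\subset(0,2]$, named afterwards, with relative error $\epsilon$ and probability $2/3$. For large $D$ and $D^{-1/5}\le\epsilon\le\epsilon_0$, the optimal number of linear counters is, up to absolute constants,

$$\epsilon^{-2}\min\Big\{\log D,\ 1+\sqrt{\log(b/a)\log D}\Big\}.$$

The lower bound allows any correlation among the projections. The upper bound uses a new projection law and an unbiased estimator. In contrast, on a fixed interval inside $(1,2)$, the pairs of Li and Zhang need $\Omega(\log D/\log\log D)$ counters, whichever orders in $(1,2]$ they use. For a fixed interval and polynomially bounded integer streams, the optimal memory between updates is $\Theta(\epsilon^{-2}\log^{3/2}D)$ bits. The best earlier bounds we know of are $\Omega(\epsilon^{-2}\log D)$ and $O(\epsilon^{-2}\log^2D)$.

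## 1 Introduction

Entropies of different orders respond to different parts of a distribution. Network monitors therefore examine a range of orders [17], and the informative one is seldom known in advance. This paper computes the cost of postponing that choice.

### 1.1 Data Streams

A **turnstile stream** modifies a vector $A$ of length $D$ by updates $A_i\leftarrow A_i+I$, where $I$ may have either sign. The frequency moments and the Tsallis and Rényi entropies are

$$F_\alpha=\sum_{i=1}^D|A_i|^\alpha,\qquad T_\alpha=\frac{1-F_\alpha/F_1^\alpha}{\alpha-1},\qquad H_\alpha=\frac{\log(F_\alpha/F_1^\alpha)}{1-\alpha}.$$

A **linear sketch** with $k$ counters stores $X=A\mathbf R$, where $\mathbf R\in\mathbb R^{D\times k}$ has an arbitrary distribution. An estimator is any measurable, possibly randomized, function of $(X,\mathbf R,\alpha)$.

We call a sketch or streaming algorithm **$\epsilon$-accurate on $[a,b]$** if

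$$\Pr\big(|\hat F_\alpha-F_\alpha|\le\epsilon F_\alpha\big)\ge 2/3\quad\text{for each input $A$ and each }\alpha\in[a,b].$$

Taking medians of $O(\log n)$ copies answers $n$ orders simultaneously.

### 1.2 Correlated Symmetric Stable Random Projections

For one order known in advance, $O(\epsilon^{-2})$ stable projections suffice [7]. If $w$ is standard exponential and $u$ is independent and uniform on $(-\pi/2,\pi/2)$, then

$$g(w,u,\gamma)=\frac{\sin\gamma u}{(\cos u)^{1/\gamma}}\Big[\frac{\cos((\gamma-1)u)}{w}\Big]^{(1-\gamma)/\gamma}$$

is symmetric $\gamma$-stable [4]. Li and Zhang [13] keep independent copies of the pair

$$\Big(\sum_iA_i\,g(w_i,u_i,1),\ \ \sum_iA_i\,g(w_i,u_i,\gamma)\Big),\tag{1}$$

with $\gamma$ slightly above 1, and use them to estimate $F_\gamma/F_1^\gamma$. Their method works because projections of nearby orders can be made nearly identical. This raises two questions. How wide a range of orders can the same counters serve at no extra cost? What is the cost beyond that range?

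### 1.3 Our Results

Throughout, $0<a\le b\le2$, $D\ge3$, and

$$L=\log D,\qquad\Delta=\log(b/a),\qquad\kappa=\min\{L,\ 1+\sqrt{\Delta L}\}.$$

Constants are absolute, except in statements that fix $a$ and $b$, where they may depend on the fixed parameters.

**Theorem 1** *For every $k\ge1$ there is a linear sketch with $6k$ counters such that, for all $A\in\mathbb R^D$ and $\alpha\in[a,b]$,*

$$E\hat F_\alpha=F_\alpha,\qquad Var(\hat F_\alpha)\le C\kappa F_\alpha^2/k.$$

**Theorem 2** *Let $D\ge D_0$ and $D^{-1/5}\le\epsilon\le\epsilon_0$. Every linear sketch that is $\epsilon$-accurate on $[a,b]$ for real inputs has at least $c\kappa/\epsilon^2$ counters.*

Thus sharing costs only a constant factor exactly when $\Delta=O(1/\log D)$. A fixed interval costs a factor $\sqrt{\log D}$. The pairs (1) cannot attain this rate.

**Theorem 3** *Fix $1<a<b<2$ and let $D$ be large. Consider $k$ independent pairs (1) with arbitrary preassigned orders $\gamma_1,\dots,\gamma_k\in(1,2]$. If some estimator makes this sketch $0.1$-accurate on $[a,b]$ for real inputs, then $k\ge c\log D/\log\log D$.*

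The square root persists for arbitrary algorithms. In the next theorem, memory means all bits kept between updates, including random seeds. Computation within an update is unrestricted.

**Theorem 4** *Fix $0<a<b\le2$ and $K\ge1$. Let $D$ be large and $D^{-1/5}\le\epsilon\le\epsilon_0$. For integer streams with $|A_i|\le D^K$ at all times, the optimal memory of a one-pass algorithm that is $\epsilon$-accurate on $[a,b]$ is $\Theta(\epsilon^{-2}\log^{3/2}D)$ bits. The lower bound holds even if $A\ge0$ at all times.*

In particular, skewed projections for nonnegative streams [12] cannot avoid this cost. The counter bounds also transfer to the ratio estimated in [13].

**Corollary 1** *In the range of Theorem 2, with a smaller $\epsilon_0$, suppose $\kappa$ exceeds a large absolute constant. Estimating $F_\alpha/F_1^\alpha$ on $[a,b]$ with relative error $\epsilon$ takes $\Theta(\kappa/\epsilon^2)$ counters. For fixed $a<b$ with $1\notin[a,b]$, estimating $H_\alpha$ with additive error $\epsilon$ takes $\Theta(\epsilon^{-2}\sqrt{\log D})$ counters.*

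*Proof.* Theorem 1 with $a=b=1$ estimates $F_1$ from $O(\epsilon^{-2})$ counters. Adding these counters converts a moment sketch into a ratio sketch and conversely, with constant-factor changes in size and error. For large $\kappa$, the additive $O(\epsilon^{-2})$ is absorbed by Theorem 2. Taking logarithms gives the second claim. $\square$

### 1.4 Earlier Work on Universal Sketches

A single order takes $\Theta(\epsilon^{-2}\log D)$ bits [11]. Harvey, Nelson and Onak [6] interpolate between separate sketches of orders very close to 1. Subsampling with heavy hitters [8, 3] handles many functions at once, at the price of several logarithmic factors.

The closest result is Wang's Poisson tower [18]. It answers all $\alpha\in[0,2]$, and many other statistics, with $O(\epsilon^{-2}\log D)$ counters and $O(\epsilon^{-2}\log^2D)$ bits, given a random oracle. For moments on a fixed interval in $(0,2]$, Theorem 4 improves both this upper bound and the lower bound of [11] by a factor $\sqrt{\log D}$.

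We borrow several tools:

- The cosine decomposition over Poisson levels comes from [18], and projections drawn from Lévy processes come from [15].
- Unbiased estimation by a randomly chosen term of a telescoping series follows [16].
- Gaussian inputs are standard in lower bounds for linear sketches; see [1].
- Section 5 adapts the reductions of [10, 11] and follows [9] in applying the generator of [5] to a sketch.

The new ingredients are the jump measure (2) with its variance analysis, the staircase of Lemma 3, and the information bound of Lemma 4.

### 1.5 Why a Square Root?

Informally, suppose $J$ blocks of coordinates are to dominate the moment at $J$ different orders. Adjacent orders differ by about $\Delta/J$ on a logarithmic scale, so adjacent blocks must differ in size by a factor of about $e^{J/\Delta}$. The blocks fit in $D$ coordinates when $J^2\lesssim\Delta L$, and each needs its own $\epsilon^{-2}$ counters.

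In the other direction, a subsampled counter is informative at about one of $L$ sampling rates. Spreading out the sizes of the projection entries makes it informative at about $\sqrt{L/\Delta}$ rates, for every order in the interval.

## 2 The Proposed Algorithm

### 2.1 The Projection Law

If $\Delta\le L$, put $s=\lceil\min\{L/\Delta,L^2\}\rceil$, and let $\nu$ be the image of the measure

$$(1+v/s)^s\,dv\ \text{ on }[0,\infty)\quad\text{under the map}\quad z=e^{-v/b}.\tag{2}$$

As $s\to\infty$, this tends to the stable-type measure $bz^{-1-b}dz$ on $(0,1]$. For finite $s$, the index decreases slowly as the jumps get smaller. If $\Delta>L$, let $\nu$ be the unit mass at $z=1$.

Write $m_\alpha=\int z^\alpha\nu(dz)$. It is finite and nonincreasing in $\alpha>0$, and $m_\alpha\ge1$ for $\alpha\le b$.

An **entry of level $n$** is a sum $r=\sum_l\pm z_l$, with independent fair signs, over the points of a Poisson process of intensity $2^{-n}\nu$. The sum converges because $m_1<\infty$. A **counter of level $n$** is $x=\sum_iA_ir_i$, with independent entries of level $n$. By the Poisson exponential formula,

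$$E(1-\cos tx)=p_n(t):=1-e^{-2^{-n}\Phi(t)},\qquad\Phi(t)=\sum_i\int(1-\cos tA_iz)\,\nu(dz).\tag{3}$$

### 2.2 The Estimator

Put $\theta=1/(2L)$. A **group** draws a level $N\ge1$ with probabilities $\pi_n=(2^\theta-1)2^{-\theta n}$. It keeps two counters $y_1,y_2$ of level 0 and four counters $x_1,\dots,x_4$ of level $N$, all independent given $N$. None of this depends on $\alpha$.

When $\alpha$ is named, define

$$K_q(x_1,\dots,x_q)=-\sum_{\xi\in\{-1,0,1\}^q}\big(-\tfrac12\big)^{\|\xi\|_1}\Big|\sum_l\xi_lx_l\Big|^\alpha,$$

$$Y=\frac1{m_\alpha}\Big[K_1(y_1)+\tfrac12K_2(y_1,y_2)+\frac{2^N}{\pi_N}\Big(K_3(x_1,x_2,x_3)-\tfrac14K_4(x_1,\dots,x_4)\Big)\Big].\tag{4}$$

The estimator $\hat F_\alpha$ is the average of $Y$ over $k$ independent groups.

### 2.3 Theoretical Analysis

We may assume $A\ne0$. Write $M=m_\alpha F_\alpha$. For $\alpha<2$ we use the classical identity

$$|x|^\alpha=\int_0^\infty(1-\cos tx)\,\mu(dt),\qquad\mu(dt)=c_\alpha t^{-\alpha-1}dt,\qquad c_\alpha=\tfrac2\pi\Gamma(1+\alpha)\sin\tfrac{\pi\alpha}2.$$

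Here $c_\alpha$ is within absolute constant factors of $\alpha(2-\alpha)$. The identity gives $\int\Phi\,d\mu=M$. Hence

$$\rho(t)=c_\alpha t^{-\alpha}\Phi(t)/M$$

is a probability density with respect to $dt/t$.

**Lemma 1** *For $\alpha\in[a,b]$, $EY=F_\alpha$. If $\alpha<2$, then*

$$\frac{EY^2}{F_\alpha^2}\le C+\frac{C}{\alpha\theta}\int_0^\infty\rho(t)^2\,\Phi(t)^\theta\,\frac{dt}t.$$

*If $\alpha=2$, then $EY^2\le CF_2^2$.*

*Proof.* Expanding the product gives

$$\prod_{l\le q}(1-\cos tx_l)=-\sum_\xi\big(-\tfrac12\big)^{\|\xi\|_1}\big(1-\cos t\langle\xi,x\rangle\big).$$

For $\alpha=2$, comparing coefficients of $t^2$ shows that $K_q=0$ for $q\ge2$. Then $Y=y_1^2/m_2$, which is unbiased.

For $\alpha<2$, we get $K_q=\int\prod_{l\le q}(1-\cos tx_l)\,d\mu$. Thus $0\le K_{q+1}\le2K_q$, and $EK_q=\int p_n^q\,d\mu$ at level $n$. From $p_{n-1}=2p_n-p_n^2$ we obtain

$$2^n\big(p_n+\tfrac12p_n^2\big)-2^{n-1}\big(p_{n-1}+\tfrac12p_{n-1}^2\big)=2^n\big(p_n^3-\tfrac14p_n^4\big).$$

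Since $2^n(p_n+\frac12p_n^2)\to\Phi$, it follows that

$$\Phi=p_0+\tfrac12p_0^2+\sum_{n\ge1}2^n\big(p_n^3-\tfrac14p_n^4\big).$$

All terms are nonnegative, and integrating against $\mu$ gives $EY=F_\alpha$.

The level-0 terms in the bracket of (4) sum to at most $2|y_1|^\alpha$. Let $d_l$ range over the jump magnitudes $|A_i|z$ in $y_1$. Averaging first over the signs, and using $2\alpha\le4$,

$$E|y_1|^{2\alpha}\le3E\Big(\sum d_l^2\Big)^\alpha\le3E\Big(\sum d_l^\alpha\Big)^2=3(M^2+m_{2\alpha}F_{2\alpha})\le6M^2.$$

The last step uses $m_{2\alpha}\le m_\alpha\le m_\alpha^2$. This also settles $\alpha=2$.

For the remaining term, note that $E(1-\cos tx)(1-\cos t'x)\le2p_n(t)$ at level $n$. Ordering $t<t'$ gives

$$EK_3^2\le16\int p_n(t)^3\,\mu([t,\infty))\,\mu(dt)=\frac{16c_\alpha^2}{\alpha}\int p_n(t)^3\,t^{-2\alpha}\frac{dt}t.$$

Since $\theta\le1/2$, summing two geometric series gives

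$$\sum_{n\ge1}\frac{4^n}{\pi_n}p_n^3\le\frac C\theta\sum_{n\in\mathbb Z}2^{(2+\theta)n}\min\{1,2^{-n}\Phi\}^3\le\frac{C'}\theta\,\Phi^{2+\theta}.$$

These two displays and $0\le K_3-\frac14K_4\le K_3$ prove the bound. $\square$

**Lemma 2** *Let $\alpha\in[a,b]$ with $\alpha<2$.*

*(i) If $\Delta\le L$, then $\rho\le\alpha/\sqrt s$. Otherwise $\rho\le C\alpha$.*

*(ii) In both cases, $\int\rho\,\Phi^\theta\,dt/t\le C$.*

*Proof.* Suppose first that $\Delta\le L$, and let $\beta=b/\alpha\ge1$. The substitution $y=(s+v)/\beta$ gives

$$m_\alpha=s!\,s^{-s}e^{s/\beta}\beta^{s+1}\Pr(G\ge s/\beta),\qquad G\sim\text{Gamma}(s+1).\tag{5}$$

The probability is at least $\Pr(\text{Poisson}(s)\le s)\ge1/2$. Formula (5) holds for every order in $(0,b]$.

(i) Let $\psi(y)=c_\alpha y^{-\alpha}(1-\cos y)$, so that $\int\psi\,dy/y=1$. Then

$$\rho(t)=\sum_{i:A_i\neq0}\frac{|A_i|^\alpha}{F_\alpha}\int\psi(t|A_i|z)\,\frac{z^\alpha\nu(dz)}{m_\alpha}.$$

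Under the probability measure $z^\alpha\nu(dz)/m_\alpha$, the variable $\alpha\log(1/z)+s/\beta$ is distributed as $G$ conditioned on $G\ge s/\beta$. The density of $G$ is at most $(2\pi s)^{-1/2}$. So $\log z$ has density at most $\alpha/\sqrt s$, and each inner integral is at most $\alpha/\sqrt s$. When $\Delta>L$, use instead $\psi\le2c_\alpha\le C\alpha$.

(ii) Let $0<\vartheta\le1/2$ and $\alpha'=(1-\vartheta)\alpha$. From $1-\cos y\le2|y|^\alpha$ we get $\Phi\le2Mt^\alpha$. Hölder's inequality gives $F_{\alpha'}\le D^\vartheta F_\alpha^{1-\vartheta}$. Therefore

$$\int\rho\,\Phi^\vartheta\frac{dt}t\le2^\vartheta\frac{c_\alpha}{c_{\alpha'}}\,\frac{m_{\alpha'}F_{\alpha'}}{M^{1-\vartheta}}\le CD^\vartheta\frac{m_{\alpha'}}{m_\alpha^{1-\vartheta}}.\tag{6}$$

Take $\vartheta=\theta$, so that $D^\theta=\sqrt e$. If $\Delta>L$, the last ratio is 1. Otherwise (5) bounds it by

$$2(s!\,s^{-s})^\theta\beta^{(s+1)\theta}(1-\theta)^{-s-1}\le2\exp\Big\{\theta\big(2+\tfrac12\log s+(s+1)\Delta\big)+(s+1)\theta^2\Big\}.$$

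Here we used $s!\le e\sqrt s\,(s/e)^s$, $\log\beta\le\Delta$, and $-\log(1-\theta)\le\theta+\theta^2$. The exponent is bounded because $(s+1)\Delta\le3L$ and $s+1\le3L^2$. $\square$

**Proof of Theorem 1.** If $\Delta\le L$, the lemmas give $EY^2/F_\alpha^2\le C+CL/\sqrt s\le C'\max\{1,\sqrt{\Delta L}\}$. If $\Delta>L$, they give the bound $CL$. Both bounds are $O(\kappa)$. $\square$

## 3 The Correlated Stable Sketch

We prove Theorem 3 by hiding a block of coordinates in a gap between the chosen orders. Suppose $k\le cL/\log L$.

### 3.1 The Hidden Block

Choose $\alpha\in[a,b]$ with $|1/\alpha-1/\gamma_j|\ge c'/k$ for all $j$. Let $N=\lfloor D^{1/4}\rfloor$ and $q_\gamma=N^{1/\gamma-1/\alpha}$. For any prescribed constant $\Lambda$, a small enough $c$ ensures that

$$q_1\ge L^\Lambda,\qquad\text{and each }q_{\gamma_j}\text{ is at least }L^\Lambda\text{ or at most }L^{-\Lambda}.$$

Take disjoint blocks $B_1,B_2,B_3$ with $|B_r|=N^r$. The first input has independent $\mathcal N(0,N^{-2r/\alpha})$ entries on $B_r$ and is zero elsewhere. The second input is the same, except that it vanishes on $B_2$.

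By Chebyshev's inequality, $F_\alpha/E|\mathcal N(0,1)|^\alpha$ tends in probability to 3 for the first input and to 2 for the second. A $0.1$-accurate sketch therefore distinguishes them with constant advantage. We show that this is impossible.

### 3.2 Theoretical Analysis

**One pair.** For a pair of orders $(1,\gamma)$, let $\mathbf g_\gamma$ have entries $N^{-r/\alpha}g(w_i,u_i,\gamma)$ on $B_r$, and define $\mathbf g_1$ likewise. Write $\|\cdot\|_B$ for the Euclidean norm on $B$. We claim that, with probability $1-O(L^{-2})$,

$$\|\mathbf f\|_{B_2}\le L^{-1}\|\mathbf f\|_{B_1\cup B_3}\quad\text{for all }\mathbf f\in\mathrm{span}(\mathbf g_1,\mathbf g_\gamma).\tag{7}$$

In proving this, $\lesssim$ hides a fixed power of $L$ that does not depend on $\Lambda$. Each assertion holds with probability $1-O(L^{-2})$.

The entries of $\mathbf g_\gamma$ on $B_r$ sum to $q_\gamma^r$ times a standard stable variable. Uniformly in $\gamma\in[1,2]$, that variable has bounded density and tail $O(1/t)$. Given the magnitudes of the entries, the absolute value of their sum is at most twice their norm with probability at least $3/4$. By Paley–Zygmund, it is at least half their norm with probability at least $3/16$. Hence

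$$q_\gamma^r\lesssim\|\mathbf g_\gamma\|_{B_r}\lesssim q_\gamma^r,\qquad q_1^r\lesssim\|\mathbf g_1\|_{B_r}\lesssim q_1^r.\tag{8}$$

*Case $\gamma>\alpha$.* Normalize $\mathbf g_1$ to have unit norm on $B_3$, and $\mathbf g_\gamma$ to have unit norm on $B_1$. By (8), each has norm $\lesssim L^{-\Lambda}$ on the other two blocks. This gives (7) for large $\Lambda$.

*Case $\gamma<\alpha$.* Put $\sigma=1-1/\gamma$. Then $E_l:=\mathbf g_\gamma[l]/\mathbf g_1[l]=e^{\sigma\lambda_l}$, where

$$\lambda_l=\log w_l+\log\cos u_l+\Big[\frac1\sigma\log\frac{\sin\gamma u_l}{\sin u_l}-\log\cos((\gamma-1)u_l)\Big].$$

The bracket is bounded uniformly for $1<\gamma\le b<2$, because $\partial_\gamma\log|\sin\gamma u|=u\cot\gamma u$ is bounded there. A union bound gives $|\lambda_l|\le CL$ for all $l$.

Let $i,i'$ index the two largest values of $|\tan u|$ in $B_3$. Both values are at least $N^3/L$. These indices do not depend on the $w$'s, and $\log w$ has bounded density. So $w_i,w_{i'}\ge L^{-2}$ and $|\lambda_i-\lambda_{i'}|\ge L^{-2}$. In particular, $|\mathbf g_1|\gtrsim q_1^3$ and $|\mathbf g_\gamma|\gtrsim q_\gamma^3$ at both indices.

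Since $\mathbf f[l]/\mathbf g_1[l]$ is affine in $E_l$,

$$\mathbf f[l]=\frac{\mathbf g_1[l]}{\mathbf g_1[i]}\,\frac{E_l-E_{i'}}{E_i-E_{i'}}\,\mathbf f[i]+(\text{the same term with $i$ and $i'$ exchanged}).$$

We have $|E_l-E_{i'}|\le C\sigma L\max(E_l,E_{i'})$ and $|E_i-E_{i'}|\ge\frac12\sigma L^{-2}\max(E_i,E_{i'})$. The factor $\sigma$ cancels, so the coefficient of $\mathbf f[i]$ is at most

$$CL^3\big(|\mathbf g_1[l]/\mathbf g_1[i]|+|\mathbf g_\gamma[l]/\mathbf g_\gamma[i]|\big)$$

in absolute value. By (8), its norm over $l\in B_2$ is $\lesssim q_1^{-1}+q_\gamma^{-1}\le2L^{-\Lambda}$. The same holds for $i'$, and (7) follows.

**All pairs.** Let $P_j$ be the orthogonal projection onto the span of the $j$th pair restricted to $B_1\cup B_3$. This span is almost surely a plane. Its law is invariant under sign changes and under permutations within blocks, so $EP_j$ is diagonal with entries at most $2/N$. By independence,

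$$E\sum_{j\ne l}\mathrm{tr}(P_jP_l)\le4k^2/N\to0.$$

Given $\mathbf R$, the counters have law $\mathcal N(0,\Sigma)$ for the second input and $\mathcal N(0,\Sigma+\Sigma')$ for the first, where $\Sigma'$ comes from $B_2$. Let $\Sigma_j,\Sigma_j'$ be the $2\times2$ diagonal blocks. The last display shows that orthonormal bases of the $k$ planes have a joint Gram matrix $\succeq\frac12I$ with probability tending to 1. Equivalently, $\Sigma\succeq\frac12\mathrm{diag}(\Sigma_j)$.

With probability tending to 1, (7) also holds for every pair. The Kullback–Leibler divergence of the first law from the second is then at most

$$\tfrac12\mathrm{tr}(\Sigma^{-1}\Sigma')\le\sum_j\mathrm{tr}(\Sigma_j^{-1}\Sigma'_j)\le2k/L^2\to0.$$

By Pinsker's inequality, no test has constant advantage. This proves Theorem 3. $\square$

## 4 The General Linear Sketch

### 4.1 The Staircase

**Lemma 3** *There is an integer $J\ge\kappa/25$, and there are orders $\alpha_j\in[a,b]$, positive integers $n_j$ and heights $h_j\in[D^{-1/(4a)},1]$ for $0\le j<J$, such that*

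$$\sum_jn_j\le2D^{1/4},\qquad\sum_ln_lh_l^{\alpha_j}\le2n_jh_j^{\alpha_j}\quad\text{for every }j.$$

*Proof.* If $\Delta=0$, take $J=1$. Otherwise put

$$\Delta'=\min(\Delta,L),\quad\delta=\sqrt{\Delta'/L},\quad J=1+\lfloor\sqrt{\Delta'L}/24\rfloor,\quad Q=\lceil e^{5/\delta}\rceil\le e^{6/\delta}.$$

Define $\alpha_j=be^{-2j\delta}$, also for half-integer $j$. Let $n_j=Q^j$, $h_0=1$ and $h_l=h_{l-1}Q^{-1/\alpha_{l-1/2}}$. The ranges and the bound on $\sum n_j$ follow from $2(J-1)\delta\le\Delta$ and $Q^{J-1}\le D^{1/4}$.

At order $\alpha_j$, the ratio of term $l$ to term $l-1$ is $Q^{1-\alpha_j/\alpha_{l-1/2}}$. For $l\le j$ it is at least $Q^{1-e^{-\delta}}\ge Q^{\delta/2}>12$. For $l>j$ it is at most $Q^{-\delta}<1/12$. The terms therefore decay geometrically on both sides of $j$. $\square$

### 4.2 The Hard Inputs

Rescaling a Gaussian block would give a bound that deteriorates as $\alpha_j\to0$. We instead move mass within each block, well below its largest scales.

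Fix a smooth function $\chi\not\equiv0$, compactly supported in $(0,1)$, with $0\le\chi\le\frac12$ and $|\chi'|\le\frac12$. For $t\in[0,1]$ define the density

$$f_t(v)=\tfrac13\big(1-t\chi'(v)\big),\qquad0\le v\le3.$$

Let $N=\lceil\sqrt D\rceil$, and take disjoint blocks $B_j$ of size $Nn_j$. Given $\mathbf t\in[0,1]^J$, set

$$A_i=e^{u_i}G_i,\qquad u_i=\log h_j+\frac{v_i-3}{\alpha_j}\qquad(i\in B_j).$$

Here $v_i\sim f_{t_j}$ and $G_i\sim\mathcal N(0,1)$ are all independent. The remaining coordinates are zero.

### 4.3 Theoretical Analysis

The next lemma says that the blocks must divide the counters among themselves.

**Lemma 4** *For each fixed $\mathbf R\in\mathbb R^{D\times k}$ there are functions $k_j(\mathbf t)\ge0$ with $\sum_jk_j(\mathbf t)\le k$ such that every measurable $T:\mathbb R^k\to[0,1]$ satisfies*

$$\Big|\frac{\partial}{\partial t_j}E_{\mathbf t}T(A\mathbf R)\Big|\le C\sqrt{k_j(\mathbf t)}.$$

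*Proof.* Let $R_i$ be the rows of $\mathbf R$ indexed by the blocks. Discard zero rows and work in the span of the others. Given $\mathbf v=(v_i)$, the sketch $X$ is centered Gaussian with covariance $\Sigma=\sum_ie^{2u_i}R_iR_i^\top$. Put

$$\mathbf a_i=e^{u_i}\Sigma^{-1/2}R_i,\qquad\tau_i=\|\mathbf a_i\|^2,\qquad Z=\Sigma^{-1/2}X.$$

Then $\sum_i\mathbf a_i\mathbf a_i^\top=I$, so $k_j=E_{\mathbf t}\sum_{i\in B_j}\tau_i$ satisfies $\sum_jk_j\le k$. The function $H(\mathbf v)=E[T(X)\mid\mathbf v]$ is smooth, and differentiation gives

$$\frac{\partial H}{\partial u_i}=E\big[T(X)\big(\langle\mathbf a_i,Z\rangle^2-\tau_i\big)\mid\mathbf v\big],\qquad\frac{\partial\tau_i}{\partial u_l}=2\big(\tau_i1_{i=l}-\langle\mathbf a_i,\mathbf a_l\rangle^2\big).\tag{9}$$

In particular, $\sum_l|\partial\log\tau_i/\partial u_l|\le4$.

Fix $j$ and write $\alpha=\alpha_j$ and $t=t_j$. From now on, $i$ and $l$ range over $B_j$, and $\partial_i=\partial/\partial v_i=\alpha^{-1}\partial/\partial u_i$.

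*Step 1: comparing leverage scores.* Let $\bar\tau_i$ be the value of $\tau_i$ when $v_i$ is replaced by 2. By (9), $\partial_i\tau_i=(2/\alpha)\tau_i(1-\tau_i)$. So either $\tau_i\equiv1$, or the odds $\tau_i/(1-\tau_i)$ are proportional to $e^{2v_i/\alpha}$ as a function of $v_i$. Since $\Pr(v_i\ge2)=1/3$, we obtain

$$E\bar\tau_i\le3E\tau_i,\qquad\bar\tau_i\ge\tfrac12\min\{1,e^{2/\alpha}\tau_i\}\quad\text{when }v_i\le1.\tag{10}$$

*Step 2: splitting the derivative.* We have $\partial_tf_t=-(\zeta f_t)'$, where $\zeta=\chi/(1-t\chi')\in[0,1]$. Integration by parts gives

$$\partial_tEH=E\sum_i\zeta(v_i)\,\partial_iH.$$

Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,-2]$ and 1 on $[-1,\infty)$. Write $\zeta(v_i)=\omega_i+\omega_i^*$, where $\omega_i=\zeta(v_i)\phi(\alpha\log\tau_i)$.

*Step 3: small leverage.* If $\omega_i^*\ne0$, then $v_i\le1$ and $\tau_i\le e^{-1/\alpha}$. By (10), $\tau_i\le2e^{-1/\alpha}\bar\tau_i\le2\alpha^2\bar\tau_i$.

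The matrix $W=\sum_i\omega_i^*\mathbf a_i\mathbf a_i^\top$ satisfies $0\preceq W\preceq I$, so $E\,\mathrm{tr}W^2\le E\,\mathrm{tr}W\le6\alpha^2k_j$. By (9) and Cauchy–Schwarz,

$$\Big|E\sum_i\omega_i^*\partial_iH\Big|=\frac1\alpha\Big|E\big[T(X)(Z^\top WZ-\mathrm{tr}W)\big]\Big|\le\frac1\alpha\sqrt{2E\,\mathrm{tr}W^2}\le\sqrt{12k_j}.$$

*Step 4: large leverage.* Let $V=-\log f_t$ and $S=\sum_i\big(\omega_iV'(v_i)-\partial_i\omega_i\big)$. Each $\omega_i$ vanishes, with all its derivatives, when $v_i$ is near 0 or 3. Integration by parts therefore gives $E\sum_i\omega_i\partial_iH=E[HS]$. Applying this identity with $S$ in place of $H$, and integrating by parts once more, gives

$$ES^2=E\sum_iV''(v_i)\,\omega_i^2+E\sum_{i,l}\partial_l\omega_i\,\partial_i\omega_l.$$

The functions $V''$, $\zeta'$ and $\phi'$ are bounded by absolute constants, and $\sum_l|\partial_l(\alpha\log\tau_i)|\le4$. Moreover, $\omega_i$ and its gradient vanish unless $v_i\le1$ and $\tau_i\ge e^{-2/\alpha}$. In that event, (10) gives $\bar\tau_i\ge\frac12$. Hence

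$$|\omega_i|+\sum_l|\partial_l\omega_i|\le C\,1\{\bar\tau_i\ge\tfrac12\}.$$

Since $\sum_{i,l}\partial_l\omega_i\,\partial_i\omega_l\le\sum_{i,l}(\partial_l\omega_i)^2$, we get $ES^2\le C\sum_i\Pr(\bar\tau_i\ge\frac12)\le C'k_j$. Finally, $|E[HS]|\le\sqrt{ES^2}$. Adding the bounds of Steps 3 and 4 proves the lemma. $\square$

**Proof of Theorem 2.** Let $c_0=\frac13\int e^{v-3}\chi(v)\,dv>0$ and $\eta=9\epsilon/c_0$. For small $\epsilon_0$ we have $\eta\le1$. Draw $\mathbf t$ uniformly from $[0,\eta]^J$. Averaging over $\mathbf t$ and $\mathbf R$, some $j$ has $Ek_j\le k/J$. We query the order $\alpha=\alpha_j$.

Let $U=Nn_jh_j^\alpha E|\mathcal N(0,1)|^\alpha$. Since $e^{u_i}\le h_l$ on $B_l$, Lemma 3 gives

$$E_{\mathbf t}F_\alpha\le2U,\qquad Var_{\mathbf t}(F_\alpha)\le3\sum_lNn_lh_l^{2\alpha}\le CU^2/N.$$

Also, $E_{\mathbf t}F_\alpha$ is affine in $t_j$ with slope $c_0U$.

Because $N\epsilon^2\ge D^{1/10}$, for large $D$ we have $|F_\alpha-E_{\mathbf t}F_\alpha|\le\epsilon U$ with probability at least $0.99$. Consequently $|\hat F_\alpha-E_{\mathbf t}F_\alpha|\le4\epsilon U$ with probability at least $0.65$.

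Fix the other coordinates of $\mathbf t$. The means at $t_j=0$ and $t_j=\eta$ differ by $9\epsilon U$. Comparing $\hat F_\alpha$ with their midpoint gives a test whose acceptance probabilities at these endpoints differ by at least $0.3$. Integrate Lemma 4 over $t_j$, then average over $\mathbf R$, the estimator's coins and the other coordinates of $\mathbf t$. This gives

$$0.3\le C\eta\,E\sqrt{k_j}\le C\eta\sqrt{k/J}.$$

Hence $k\ge cJ/\epsilon^2\ge c'\kappa/\epsilon^2$. $\square$

## 5 The General Streaming Algorithm

This section proves Theorem 4. Constants may now depend on $a$, $b$ and $K$.

### 5.1 The Lower Bound

We use the augmented indexing bound [14, 2]. Alice holds $n$ bits, and Bob holds an index together with all later bits. Every public-coin one-way protocol that recovers the indexed bit with probability $0.6$ sends $\Omega(n)$ bits.

Shrink $[a,b]$ to a fixed nondegenerate interval that excludes 1. Apply Lemma 3 with $D^{a/2}$ in place of $D$, multiply the heights by $D^{1/8}$, and round them up. This gives $J=\Omega(\sqrt L)$ and integer heights $H_j\le2D^{1/8}$ with

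$$\sum_ln_lH_l^{\alpha_j}\le8n_jH_j^{\alpha_j}.\tag{11}$$

Let $p$ be the largest odd integer at most $c_1\epsilon^{-2}$, for a small constant $c_1$. Let $n=1000p$ and $\ell=\lfloor\frac12\log_2D\rfloor$. Alice holds a string $z_{lj}\in\{\pm1\}^p$ for each layer $1\le l\le\ell$ and each $j<J$. Bob wants $z_{lj}[i]$ and knows all higher layers. They share independent uniform vectors $r_1,\dots,r_n\in\{\pm1\}^p$.

In block $(l,j)$, a sign is encoded by adding $2^lH_j$ to one of two reserved coordinates. This is repeated on $n_j$ disjoint pairs of coordinates. In each block, Alice encodes the $n$ signs $\mathrm{sign}\langle r_t,z_{lj}\rangle$. She then sends the algorithm's memory.

Bob deletes the layers above $l$. He encodes the signs $r_t[i]$ on the corresponding pairs of block $(l,j)$ and queries $\alpha=\alpha_j$. The stream uses $O(n\ell D^{1/4})\le D$ coordinates, and its entries always lie in $[0,D]$.

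Let $\varphi$ be the fraction of positions where the two sign strings agree, and let $U=nn_j(2^lH_j)^\alpha$. Then

$$F_\alpha=F^0+(2^\alpha-2)U\varphi,$$

where $F^0$ does not depend on Alice's bits. By (11) and a geometric sum over layers, $F_\alpha\le CU$. Since $|2^\alpha-2|\ge c$, a successful query determines $\varphi$ within $C\epsilon<1/(8\sqrt p)$, for small $c_1$.

By symmetry and Khintchine's inequality,

$$z_{lj}[i]\,\big(E\varphi-\tfrac12\big)=\frac{E|\langle r_1,z_{lj}\rangle|}{2p}\ge\frac1{4\sqrt p}.$$

Also $Var(\varphi)\le1/(4n)$, so $|\varphi-E\varphi|<1/(8\sqrt p)$ with probability at least $0.98$. Bob therefore recovers his bit with probability above $0.6$. The memory is $\Omega(\ell Jp)=\Omega(\epsilon^{-2}L^{3/2})$.

### 5.2 The Upper Bound

We implement Section 2 with finite precision and a short seed. Write poly for $D^{O(1)}$. For nonzero integer $A$ we have $1\le F_\alpha\le\text{poly}$. Since $s=O(L)$, formula (5) and monotonicity give $m_\gamma\le\text{poly}$ for all $\gamma\ge a/2$.

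*Truncating levels.* Omit the last term of (4) when $N>n_0$. This term is nonnegative, so omitting it does not increase $EY^2$. It vanishes for $\alpha=2$. For $\alpha<2$, we have $p_n^3\le(2^{-n}\Phi)^{3/2}$, so the relative bias is at most

$$C2^{-n_0/2}\int\rho\,\Phi^{1/2}\frac{dt}t\le2^{-n_0/2}\,\text{poly},$$

by (6) with $\vartheta=\frac12$. Some $n_0=O(L)$ makes this at most $1/D$. Now $Y$ is a combination of $O(1)$ terms $|\langle\xi,x\rangle|^\alpha$ with coefficients bounded by poly.

*Rounding.* An entry $r$ is symmetric with even cumulants $2^{-n}m_q$, so $Er^8\le\text{poly}$. Truncate it, round its values to a grid, and round the resulting probabilities to dyadic rationals. For any constant $B$, this gives a variable $\tilde r$ such that:

- it is a function of $O(L)$ fair bits;
- it lies on a grid of spacing $1/\text{poly}$ and is bounded by poly;
- it can be coupled with $r$ so that $\|r-\tilde r\|_{L^4}\le D^{-B}$.

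Each counter then changes by at most $D^{K+1-B}$ in $L^4$. The difference $\big||x|^\alpha-|\tilde x|^\alpha\big|$ is at most $|x-\tilde x|^\alpha$ for $\alpha\le1$, and at most $2|x-\tilde x|(1+|x|+|\tilde x|)$ for $1\le\alpha\le2$. For large $B$, the estimator thus changes by at most $1/D$ in $L^2$, uniformly on $[a,b]$.

The rounded estimator is bounded by poly. We can therefore sample its level from $O(L)$ bits while changing its first two moments by at most $1/D$.

*Shortening the seed.* We use [5, Theorem 1.1]. It gives a generator into $[q]^D$ with seed length $O\big(\log(qD/\delta)(\log\log(qD/\delta))^2\big)$. The generator preserves, within $\delta$, the expectation of every product $\prod_if_i(\omega_i)$ of complex functions with $|f_i|\le1$.

Fix $A$ and the level. After rescaling, a group's six counters form an integer vector $\sum_i\Psi_i(\omega_i)$, where the $\omega_i$ are independent and uniform on a set of size poly. This vector lies in a box with poly points, and each value of its characteristic function is the expectation of such a product.

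By Fourier inversion, a seed of $O(L\log^2L)$ bits preserves the law of this vector within any prescribed inverse polynomial in total variation. It therefore preserves the estimator's first two moments within $1/D$.

Choose the seeds of different groups, including their level bits, pairwise independently. This takes $O(L\log^2L)$ bits in total. Each group has relative bias $O(1/D)$ and relative variance $O(\sqrt L)$. By Chebyshev's inequality, $O(\epsilon^{-2}\sqrt L)$ groups suffice. Each counter takes $O(L)$ bits, so the total memory is

$$O(\epsilon^{-2}L^{3/2}+L\log^2L)=O(\epsilon^{-2}L^{3/2}).\qquad\square$$

## 6 Conclusion

Li and Zhang showed that stable projections of nearby orders gain from sharing randomness. For relative-error estimation of moments in the range of Theorem 2, one linear sketch can serve an interval of orders at constant overhead only up to logarithmic width $O(1/\log D)$. Beyond that width, the optimal overhead is $\sqrt{\log(b/a)\log D}$ until it saturates at $\log D$. No correlation among the projections lowers it. A projection law with a slowly varying index attains it, whereas on fixed intervals inside $(1,2)$ the stable pairs (1) need nearly its square.

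These results concern an order chosen after the stream, and they do not improve the estimation of Shannon entropy alone. We have not optimized constants or update time. The optimal number of bits for the full interval $[0,2]$ is not determined here.
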